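# A Moment Barrier for Multilayer Least Mean Square Error Reconstruction Nets with Loop Gain at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract**—*In the multilayer Least Mean Square Error Reconstruction (LMSER) net, all connections are symmetrical and a pattern is reconstructed on the input field itself. We prove a limit on what such a net can recall from a key corrupted by Gaussian noise, when its loop gain is at most one. For tanh units without biases, this condition says exactly that the net always returns to rest after the input is removed. Let n be the number of units, inputs included, and suppose that the patterns have Gaussian moments up to order $C_\epsilon\log n(\log\log n)^3$. Then, whatever its depth and weights, the net cannot improve on the linear Principal Component Analysis (PCA) filter by more than a fraction $\epsilon$ of the pattern variance, and a net that does as well as this filter has nearly the same output. A corresponding error bound holds for mixtures of components with limited independence, where the order is optimal up to the $\log\log$ factor. Thus some pattern sets in dimension d can be recalled almost perfectly, yet these nets need $\exp(\Omega(d/\log^3d))$ units to beat PCA on them by a fixed fraction. We also show that unit loop gain is a sharp boundary for approximation. With biases, an adjustable slope and loop gain $1+\epsilon$, two layers of polynomial size approximate the gradient of any convex polynomial of fixed degree on a cube, with a unique equilibrium there. At loop gain one, a certain quartic needs $\exp(\Omega(d^{1/12}))$ units.*

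**Keywords**—Self-organization, Least MSE reconstruction, Multilayer symmetrical nets, PCA nets, Associative memory, Size lower bounds.

## 1. INTRODUCTION

Much is known about self-organizing nets with one layer. Linear units trained by a Hebbian rule or by reconstruction find principal components or their subspace (Baldi & Hornik, 1989; Bourlard & Kamp, 1988; Oja, 1982; Xu, 1993). Nonlinear units can find independent components (Karhunen & Joutsensalo, 1994; Oja, 1997), and their behavior on Gaussian data has been analyzed in several regimes (Refinetti & Goldt, 2022; Shevchenko et al., 2023). Xu (1993) also proposed a multilayer net in which signals travel up and down the same weights until they settle. He asked whether it has more functions than the PCA nets, and named associative memory as a candidate. His analysis of what is learned, however, covered one layer only.

His question raises three issues. First, which regularities of the patterns can a net of given size use, if its depth and weights are unrestricted? Second, when it can use none beyond the covariance, what does the best net compute? Third, does the strength of the feedback matter?

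This paper studies these issues for recall from a noisy key. Section 2 describes the net and its loop gain. We show that when the loop gain is at most one, the monotonicity of the reconstruction map splits into $2N$ scalar pieces, where $N$ is the number of units.

Section 3 contains the main result, Theorem 4. Suppose that the patterns agree with a Gaussian model, or with an independent component model, up to an order slightly above $\log N$. Then the error of such a net is essentially no smaller than the least error possible *under that model*, however much further structure the patterns have. In the Gaussian case, the best nets of any depth compute the PCA filter up to a small error (Theorem 5). The order $\log N$ cannot be lowered in general (Theorem 6). These results hold for all weights, and hence for any learning rule that keeps the loop gain at most one. They use no unproved hypothesis from complexity theory.

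Section 4 shows that two layers with loop gain $1+\epsilon$ can be exponentially smaller than any net with loop gain one that approximates the same map (Theorems 7 and 8).

The closest earlier work concerns the size of linear and semidefinite programs (Lee et al., 2015; Rothvoss, 2017; Yannakakis, 1991). Hertrich and Loho (2024) carried such bounds over to input-convex feedforward nets that must solve an optimization problem on every input. Ghazi and Lee (2014) treated particular hierarchies of decoders, and Brown-Cohen and Raghavendra (2019) treated the refutation of random constraints. Two recent papers anticipate important parts of our method. The preprint *Exponential lower bounds* (2026) combines bounded independence with the noise operator, and Kothari and Lin (2026) factorize a smoothed function and control the high degrees of its factors. Our Theorem 3 is a Gaussian tool of this kind, proved here in full. We do not claim to improve their bounds on programs. Moment matching is also a known barrier for statistical queries (Diakonikolas et al., 2017).

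What is new here, as far as we know, is a bound on the mean square error itself, equal to the optimal error of the reference model up to an arbitrarily small loss. It holds for every source that agrees with the model, every noise level, and recurrent sigmoid nets with unbounded weights.

## 2. THE MULTILAYER NET AND ITS RECONSTRUCTION MAP

### 2.1. The Architecture and Its Loop Gain

Let $x\in\mathbb R^d$ be the input, and collect the activities of all layers in $z\in\mathbb R^N$. The net and its reconstruction $u$ are given by

$$\dot z=-z+S(h),\qquad h=Vx+Wz+b,\qquad u=V^tz. \tag{1}$$

Here $V$ holds the weights between the input field and the first layer, and the symmetrical matrix $W$ holds those between neighboring layers. The original net has biases $b=0$. Our lower bounds allow any $V$, any $b$ and any symmetrical $W$, so lateral and skipping connections are included.

$S$ applies a sigmoid $s$ to each component. We assume that $s$ is bounded and that $0<s(a)-s(a')<\beta(a-a')$ for $a>a'$. The main example is $s(a)=\tanh(\beta a)$. The *loop gain* is

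$$G=\beta\,\lambda_{\max}(W),$$

and we call the net *subcritical* if $G\le1$. This places no restriction on $V$.

### 2.2. The Perception Phase: A Sum of Scalar Monotone Pieces

The energy

$$\mathcal E(z)=\sum_j\int_{s(0)}^{z_j}s^{-1}(a)\,da-\tfrac12z^tWz-z^t(Vx+b) \tag{2}$$

decreases along eqn (1), so a trajectory that starts in the range of $S$ approaches the set of equilibria (Cohen & Grossberg, 1983; Hopfield, 1984; Xu, 1993). When the equilibrium is unique, we write $T(x)$ for its reconstruction.

We say that a continuous map $T:\mathbb R^d\to\mathbb R^d$ has *monotone rank at most $r$* if there are real Borel functions $p_j,q_j$ such that, for all $x,x'$,

$$(x-x')^t(T(x)-T(x'))=\sum_{j=1}^r(p_j(x)-p_j(x'))(q_j(x)-q_j(x')), \tag{3}$$

and every term of the sum is nonnegative. This property is preserved by translating the argument and by positive scaling. The bounds $r$ add when maps are added. A positive semidefinite matrix has monotone rank at most $d$.

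The uniqueness in the next theorem is a criterion of a familiar type (see Forti & Tesi, 1995). What we shall need is the bound on the rank.

**THEOREM 1.** *A subcritical net with $N$ units has exactly one equilibrium for each input, and $T$ has monotone rank at most $2N$. If $s(a)=\tanh(\beta a)$ and $b=0$, the net is subcritical if and only if $z=0$ is its only equilibrium for $x=0$.*

*Proof.* An equilibrium exists by Brouwer's theorem. Let $\Delta$ denote the difference between two equilibria for inputs $x,x'$. Since $V\Delta x=\Delta h-W\Delta z$,

$$\Delta x^t\Delta u=\sum_{j=1}^N\Delta z_j\,\Delta(h_j-z_j/\beta)+\big|(I/\beta-W)^{1/2}\Delta z\big|^2 .$$

Both $s(h_j)$ and $h_j-s(h_j)/\beta$ increase strictly with $h_j$. So the first $N$ terms are nonnegative, and the rest is a sum of $N$ squares. If $x=x'$, all terms vanish, which gives $\Delta h=0$ and $\Delta z=0$. The equilibrium is a bounded function of $x$ with a closed graph, so it is continuous. This proves eqn (3).

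Now take tanh units, $b=0$, $x=0$ and $G>1$. The Hessian $I/\beta-W$ of $\mathcal E$ at $0$ has a negative eigenvalue, so the minimum of $\mathcal E$ on $[-1,1]^N$ is not at $0$. It is interior, because $s^{-1}$ diverges at $\pm1$. It is therefore a second equilibrium. Q.E.D.

### 2.3. The Reconstruction Principle for Noisy Keys

The reconstruction always lies in the span of the first layer's weight vectors. For clean inputs, a linear first layer of the same width is therefore already optimal. The upper layers have a task only when the net must restore something, as in associative recall and denoising (Vincent et al., 2008).

We thus present the key $x=\xi+\sigma\zeta$. Here $\xi$ is a random pattern with zero mean and covariance $\Sigma$, $\zeta$ is an independent standard Gaussian vector, and $\sigma>0$. The error is

$$J(T)=E|T(x)-\xi|^2 .$$

The best linear map is the *PCA filter*

$$T_0=\Sigma(\Sigma+\sigma^2I)^{-1},\qquad J(T_0)=\sum_i\frac{\lambda_i\sigma^2}{\lambda_i+\sigma^2}, \tag{4}$$

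where $\lambda_i$ are the eigenvalues of $\Sigma$. It is computed by one layer of linear units whose weight vectors are scaled eigenvectors.

Let $\nu$ be a law on $\mathbb R$ with mean $0$, variance $1$ and a finite fourth moment. A *reference model* is $\xi_0=\Phi\chi^0$, where $\Phi$ is any $d\times m$ matrix and $\chi^0$ has independent components with law $\nu$. Let $J_0(\sigma)$ be the least mean square error of *any* estimator of $\xi_0$ from $\xi_0+\sigma\zeta$. We say that $\xi=\Phi\chi$ *agrees with the model to order $D$* in either of two cases:

- (a) $\nu$ is Gaussian, and $\chi$ has the same mixed moments as $\chi^0$ up to total order $D$.
- (b) Any $D$ or fewer components of $\chi$ are independent with law $\nu$.

## 3. THEORETICAL STUDIES ON SUBCRITICAL NETS OF ANY DEPTH

We shall compare the net's responses to the true patterns with its responses to the reference patterns. The two distributions may be far apart, so no ordinary coupling need keep them close. Section 3.1 shows that a signed coupling suffices if it is almost nonnegative on product sets. Section 3.2 gives the tool for building one.

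Throughout, $|\cdot|$ is Euclidean length, $\|f\|_p=(E|f|^p)^{1/p}$, and $\langle f,f'\rangle=E f^tf'$.

### 3.1. Monotonicity Under a Signed Coupling

Let $\omega,\omega'$ be independent random elements. A *$\delta$-coupling* is a square integrable function $\mathcal K(\omega,\omega')$ that has mean $1$ in each variable when the other is fixed, and satisfies

$$E[\mathcal K\,1_A(\omega)1_{A'}(\omega')]\ge-\delta\quad\text{for all measurable }A,A' .$$

We write $Kf=E_\omega[\mathcal Kf(\omega)]$ and $K^*f'=E_{\omega'}[\mathcal Kf'(\omega')]$. The next theorem adapts the hyperplane separation argument for linear programs (see Rothvoss, 2017).

**THEOREM 2.** *Let $T$ have monotone rank at most $r$, and let $\mathcal K$ be a $\delta$-coupling. Suppose that $y(\omega)$, $y'(\omega')$, $T(y)$ and $T(y')$ all have length at most $B$. Then*

$$\langle y-K^*y',T(y)\rangle+\langle y'-Ky,T(y')\rangle\ge-8rB^2\delta . \tag{5}$$

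*Proof.* The left side equals $E[\mathcal K\,(y-y')^t(T(y)-T(y'))]$. Consider one term $\Delta p\,\Delta q$ of eqn (3) on the set $X=\{x:|x|,|T(x)|\le B\}$. It lies between $0$ and $4B^2$. We may assume that neither $p$ nor $q$ is constant on $X$.

The points $(p(x),q(x))$ are totally ordered in the coordinatewise order. Comparing the highest and the lowest of any four of them shows that the product of the oscillations of $p$ and $q$ on $X$ is at most $4B^2$. So the points lie in a rectangle of at most this area.

For $(a,b)$ in the rectangle, put $X^+_{ab}=\{p>a,\ q>b\}$ and $X^-_{ab}=\{p\le a,\ q\le b\}$. Then

$$\Delta p\,\Delta q=\iint\big[1_{X^+_{ab}}(y)1_{X^-_{ab}}(y')+1_{X^-_{ab}}(y)1_{X^+_{ab}}(y')\big]\,da\,db .$$

Hence $E[\mathcal K\Delta p\,\Delta q]\ge-8B^2\delta$. Summing over the $r$ terms gives eqn (5). Q.E.D.

### 3.2. Smoothed Events Are Close to Nonnegative Polynomials

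Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and let $h_\kappa$ be its orthonormal Hermite polynomials. Let $g_n$ be the part of a function $g$ of Hermite degree $n$, and put $U_\rho g=\sum_n\rho^ng_n$. For $-1\le\rho\le1$, this is the averaging operator

$$U_\rho g(\omega)=E_{\omega_1}\,g\big(\rho\omega+\sqrt{1-\rho^2}\,\omega_1\big),\qquad\omega_1\sim\gamma .$$

**THEOREM 3.** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. For every $m$, every $L\ge3$ and every Borel set $A\subset\mathbb R^m$, there is an everywhere nonnegative polynomial $Q$ of degree at most $C_\rho L\log^3L$ such that $\|U_\rho1_A-Q\|_2\le e^{-L}$ under $\gamma$.*

*Proof.* We first write $U_\rho1_A$ as a sum of squares of very smooth functions, plus a small nonnegative remainder. We then replace these functions by polynomials.

*Step 1: Bookkeeping.* For $g$ with values in a separable Hilbert space, define its *weight* as $w_\alpha(g)=\sum_ne^{\alpha n}\|g_n\|_2^2$.

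Let $q=1-\rho^2$. Expand $g(\rho\omega+\sqrt q\,\omega_1)$ in Hermite polynomials of $\omega_1$, and let $g^{(j)}(\omega)$ be the list of the coefficients of total degree $j$. In one variable, the addition formula reads

$$h_n(\rho\omega+\sqrt q\,\omega_1)=\sum_j\tbinom nj^{1/2}\rho^{n-j}q^{j/2}h_{n-j}(\omega)h_j(\omega_1).$$

Together with the identities of Parseval and Vandermonde, it gives

$$U_\rho|g|^2=\sum_j|g^{(j)}|^2,\qquad\big\|g^{(j)}_{n-j}\big\|_2^2=\tbinom njq^j(1-q)^{n-j}\|g_n\|_2^2 . \tag{6}$$

In particular, $U_\rho|g|^2$ is the squared length of a function whose weight is at most that of $g$.

For $f\ge0$, let $[f]$ be the infimum of $\sum_ic_i\gamma(A_i)^{1/2}$ over all countable representations $f=\sum_ic_i1_{A_i}$ a.e. with $c_i\ge0$. This quantity is homogeneous and countably subadditive, and

$$\|f\|_2\le[f]\le(\|f\|_\infty Ef)^{1/2}. \tag{7}$$

The first inequality is the triangle inequality. For the second, let $\|f\|_\infty=1$ and write $f=n^{-1}\sum_{i=1}^n1_{\{f\ge i/n\}}+f'$. By Cauchy–Schwarz, the sum costs at most $(Ef)^{1/2}$. By binary expansion, $[f']\le1/n$. Now let $n\to\infty$. Applying eqn (7) to each $U_\rho1_{A_i}$ also gives $[U_\rho f]\le[f]$.

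Let $\mathcal D(t,\eta,\alpha,M)$ be the statement that every Borel set $A$ has a decomposition

$$U_{e^{-t/2}}1_A=|g|^2+f,\qquad f\ge0,\quad[f]\le\eta\,\gamma(A)^{1/2},\quad w_\alpha(g)\le M\gamma(A).$$

By the above, the statement remains true when $t$ increases.

*Step 2: Three rules.*

(i) *Starting.* $\mathcal D(t,\frac12,t,1)$ holds for every $t>0$.

Take $g=U_{e^{-t/2}}1_A$ and $f=g(1-g)$. Then $w_t(g)=\gamma(A)$, $f\le\frac14$ and $Ef\le\gamma(A)$, so eqn (7) applies.

(ii) *Doubling.* $\mathcal D(t,\eta,\alpha,M)$ implies $\mathcal D(2t,\eta',\alpha,2M)$ for every $\eta'>\eta^2$.

Write the remainder as $f=\sum c_i1_{A_i}$ with $\sum c_i\gamma(A_i)^{1/2}\le(\eta'/\eta)\gamma(A)^{1/2}$. Apply $U_{e^{-t/2}}$ again, using eqn (6) for $|g|^2$ and the hypothesis for each $A_i$. The new remainder has $[\,\cdot\,]\le\eta'\gamma(A)^{1/2}$. The direct sum of all the squared functions has weight at most $M\gamma(A)+M\,Ef\le2M\gamma(A)$.

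(iii) *Pruning.* Let $0<q\le\frac12$, $\alpha<\alpha'<\alpha+q$ and $0<\theta<1\le M$. Put

$$\lambda=\log(1+\alpha/q),\qquad\mu=-\log\big(1-(\alpha'-\alpha)/q\big).$$

Then $\mathcal D(t,\eta,\alpha,M)$ implies $\mathcal D\big(t+2q,\ \eta+\theta,\ \alpha',\ M(M/\theta^2)^{\mu/\lambda}\big)$.

Apply $U_{\sqrt{1-q}}$, which adds at most $2q$ to $t$. Define $j_0$ by $e^{\lambda j_0}=M/\theta^2$, and move the terms of eqn (6) with $j>j_0$ into the remainder. By the binomial generating function, their sum has mean at most

$$e^{-\lambda j_0}\sum_n\big(1+q(e^\lambda-1)\big)^n\|g_n\|_2^2\le e^{-\lambda j_0}w_\alpha(g)\le\theta^2\gamma(A).$$

Their sum is also at most $1$, being part of a smoothed indicator. By eqn (7), it adds at most $\theta\gamma(A)^{1/2}$ to $[f]$. The terms that we keep have $\alpha'$-weight at most

$$e^{\mu j_0}\sum_ne^{\alpha'n}\big(1-q(1-e^{-\mu})\big)^n\|g_n\|_2^2\le e^{\mu j_0}w_\alpha(g).$$

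This proves (iii).

*Step 3: Iteration.* Write the given $\rho$ as $e^{-t/2}$. We may assume $t\le1$, since further smoothing is a contraction that preserves nonnegativity and does not raise degree. Put

$$I=\lceil\log_2L\rceil\ge2,\qquad\alpha_i=2^{i-I}\frac{t}{6I^2},\qquad\eta_i=\tfrac13e^{-2^i}.$$

Rule (i) and two doublings give $\mathcal D(4\alpha_0,\eta_0,\alpha_0,4)$, because $\eta_0>1/16$.

Given $\mathcal D(t_i,\eta_i,\alpha_i,M_i)$ with $i<I$, we double with $\eta'=2\eta_i^2$. We then prune with $\alpha'=2\alpha_i$, $q=(I+1)\alpha_i$ and $\theta=\eta_i^2$. Here $\mu/\lambda\le1+2/I$ and $3\eta_i^2=\eta_{i+1}$. We obtain $\mathcal D(t_{i+1},\eta_{i+1},\alpha_{i+1},M_{i+1})$ with

$$t_{i+1}=2t_i+2(I+1)\alpha_i,\qquad\log M_{i+1}\le2(1+1/I)\log M_i+20\cdot2^i .$$

It follows that $t_I=(4+I(I+1))\alpha_I\le t/2$ and $\log M_I\le30I2^I$.

We prune once more, with $q=t/4$, $\alpha'=t/8$ and $\theta=\eta_I$. This time $\mu/\lambda\le2I^2$. The result is

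$$U_\rho1_A=|g|^2+f,\qquad f\ge0,\quad\|f\|_2\le\tfrac23e^{-L},\quad w_{t/8}(g)\le M, \tag{8}$$

where $\log M\le CL\log^3L$.

*Step 4: Passing to a polynomial.* We must approximate $g$ in $L^4$. We use complex values of the smoothing parameter, a device familiar from Eskenazis and Ivanisvili (2020). Constants now depend only on $t$.

By eqn (8), $|g|\le1$, so $|U_zg|\le1$ for $z\in[-1,1]$. Also, $\|U_zg\|_2\le M^{1/2}$ for complex $|z|\le R=e^{t/16}$. Expand $U_zg=\sum_jc_j\mathsf T_j(z)$ in Chebyshev polynomials. The integral formula for $c_j$ on $[-1,1]$ gives $|c_j|\le2$. The contour formula on the ellipse with foci $\pm1$ and semiaxis sum $R$ gives $\|c_j\|_2\le2M^{1/2}R^{-j}$. Hence $\|c_j\|_4\le2M^{1/4}R^{-j/2}$.

Inside the ellipse with semiaxis sum $R^{1/4}$, we have $|\mathsf T_j|\le R^{j/4}$. There, $z\mapsto U_zg$ is analytic with values in $L^4$, and its norm is at most $CM^{1/4}$.

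Let $\psi$ map the unit disc conformally onto this region, with $\psi(0)=0$, and let $\psi(v_0)=1$. Write $U_{\psi(v)}g=\sum_jb_jv^j$. Cauchy's estimate gives $\|b_j\|_4\le CM^{1/4}$. Since $\psi(0)=0$, each $b_j$ is a combination of $g_0,\dots,g_j$. So $\hat g=\sum_{j\le k}b_jv_0^j$ is a polynomial of degree at most $k$, and

$$\|g-\hat g\|_4\le CM^{1/4}|v_0|^k\le e^{-L}/9$$

for some $k\le CL\log^3L$. The nonnegative polynomial $Q=|\hat g|^2$ then satisfies $\big\||g|^2-Q\big\|_2\le e^{-L}/3$. With eqn (8), this proves the theorem. Q.E.D.

### 3.3. Analysis of the Error: PCA Emerges at Any Depth

We now prove the main result. The idea is to turn a map that works on the true patterns into an estimator that works almost as well under the reference model.

**THEOREM 4.** *For each $\nu$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $T$ have monotone rank at most $r$, where $r\ge16$. Suppose that $\xi$ agrees with a reference model to an order*

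$$D\ge C\log r\,(\log\log r)^3 .$$

*Then, for every $\sigma>0$,*

$$J(T)\ge J_0\Big(\frac{\sigma}{1+\epsilon}\Big)-\epsilon\,E|\xi|^2 . \tag{9}$$

*In particular, this holds for every subcritical net with at most $r/2$ units.*

*Proof.* By scaling, we may assume $E|\xi|^2=\operatorname{tr}\Phi\Phi^t=1$. Constants in $O(\cdot)$ depend only on $\nu$ and $\epsilon$. A number $\eta\in(0,\frac12)$ will be fixed at the end, in terms of $\nu$ and $\epsilon$ alone.

*Step 1: The coupling.* Write $\chi^0_i=\phi(\omega_i)$ with $\omega\sim\gamma$. In case (a), let $\phi$ be the identity and put $\omega'=\chi$. In case (b), given $\chi$, draw the $\omega_i'$ independently from the standard Gaussian law conditioned on $\phi(\omega_i')=\chi_i$. Any $D$ of them are then independent standard Gaussians. In both cases $\chi_i=\phi(\omega_i')$, and $\omega'$ has the moments of $\gamma$ up to order $D$. We take $\omega$ independent of $\omega'$.

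Let $k=\lfloor D/2\rfloor$, and let $\tilde\phi$ be the part of $U_\rho\phi$ of degree at most $k$. Choose $\rho<1$, depending only on $\nu$ and $\eta$, so that $\|\phi-\tilde\phi\|_2\le\eta$ for all large $k$. Put

$$\mathcal K(\omega,\omega')=\sum_{|\kappa|\le k}\rho^{|\kappa|}h_\kappa(\omega)h_\kappa(\omega'),\qquad L=\log(8r/\eta^5).$$

The $h_\kappa$ with $|\kappa|\le k$ are orthonormal under both laws. Hence $K$ and $K^*$ are contractions, and $\mathcal K$ has mean $1$ in each variable.

For large $C$, we have $k\ge C_\rho L\log^3L$. Given $A$, take $Q$ from Theorem 3. The polynomial $K1_A-Q$ is the part of $U_\rho1_A-Q$ of degree at most $k$. Its norm is thus at most $e^{-L}$ under $\gamma$, and hence also under the law of $\omega'$. Since $Q\ge0$, it follows that $\mathcal K$ is an $e^{-L}$-coupling.

Next, $K\phi(\omega_i)=\tilde\phi(\omega_i')$. Also $K^*\phi(\omega_i')=\tilde\phi(\omega_i)$, because $E\phi(\omega_i')h_\kappa(\omega')$ has its Gaussian value when $|\kappa|+1\le D$. The errors $\phi-\tilde\phi$ in different components are centered and uncorrelated. Expanding the fourth moments as well, we get

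$$\|K\xi_0-\xi\|_2\le\eta,\qquad\|K^*\xi-\xi_0\|_2\le\eta,\qquad\|\xi\|_4=\|\xi_0\|_4=O(1). \tag{10}$$

*Step 2: A comparison without noise.* For a continuous monotone map $T$, the map $I+\epsilon T$ is a bijection of $\mathbb R^d$ (Minty, 1962). So the equation $v=T(w-\epsilon v)$ has a unique solution $v=R(w)$. By monotonicity, $R$ has Lipschitz constant $1/\epsilon$. Put

$$u=R((1+\epsilon)\xi_0),\qquad a=\|\xi_0-u\|_2,\qquad e=\|\xi-T(\xi)\|_2,\qquad\Gamma=1+e,$$

and assume $e<\infty$. We claim that

$$a^2\le e^2+O(\eta\Gamma^2). \tag{11}$$

Since $E|\xi|+E|T(\xi)|\le2\Gamma$, there is a point $x_0$ with $|x_0|+|T(x_0)|\le2\Gamma$. We have $R(x_0+\epsilon T(x_0))=T(x_0)$, so the Lipschitz bound gives $\|u\|_4=O(\Gamma)$. The vector

$$y=\xi_0+\epsilon(\xi_0-u)$$

satisfies $T(y)=u$ and $\|y\|_4=O(\Gamma)$.

Let $B=\Gamma/\eta^2$. Put $\bar y=y$ if $|y|,|T(y)|\le B$, and $\bar y=x_0$ otherwise. Define $\bar y'$ from $\xi$ in the same way. By Chebyshev's inequality, each replacement has probability $O(\eta^4)$. By Hölder's inequality,

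$$\|\bar y-y\|_2+\|T(\bar y)-u\|_2+\|\bar y'-\xi\|_2=O(\eta\Gamma),\qquad\|T(\bar y')-\xi\|_2\le e+O(\eta\Gamma).$$

Combining these with eqn (10), we have in $L^2$

$$\bar y-K^*\bar y'=\epsilon(\xi_0-u)+O(\eta\Gamma),\qquad\bar y'-K\bar y=-\epsilon K(\xi_0-u)+O(\eta\Gamma).$$

Now apply Theorem 2 to $\bar y$ and $\bar y'$. Since $8rB^2e^{-L}=\eta\Gamma^2$, it gives

$$\langle\xi_0-u,\ u-K^*T(\bar y')\rangle\ge-O(\eta\Gamma^2).$$

The second factor equals $-(\xi_0-u)+(\xi_0-K^*\xi)+K^*(\xi-T(\bar y'))$. Since $a=O(\Gamma)$, we obtain $a^2\le ae+O(\eta\Gamma^2)$. Using $2ae\le a^2+e^2$ gives eqn (11).

*Step 3: Adding the noise.* Since $J_0\le1$, we may assume $J(T)\le1$. For each fixed $\zeta$, apply eqn (11) to $T(\cdot+\sigma\zeta)$. This map has the same monotone rank, and $R$ is replaced by $R(\cdot+\sigma\zeta)$. Averaging over $\zeta$ gives

$$E\big|\xi_0-R((1+\epsilon)\xi_0+\sigma\zeta)\big|^2\le J(T)+O(\eta).$$

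The estimator on the left is a function of $\xi_0+\sigma\zeta/(1+\epsilon)$. So the left side is at least $J_0(\sigma/(1+\epsilon))$. Choosing $\eta$ small gives eqn (9). Q.E.D.

In the Gaussian case, we can also identify what the best nets compute.

**THEOREM 5.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $n=N+d\ge16$. Suppose that $\xi$ has the moments of a centered Gaussian with covariance $\Sigma$, up to order $C_\epsilon\log n(\log\log n)^3$. Then, for every $\sigma>0$, every subcritical net with $N$ units satisfies*

$$J(T)\ge J(T_0)+\tfrac12E|T(x)-T_0x|^2-\epsilon\operatorname{tr}\Sigma . \tag{12}$$

*Proof.* Write $\Sigma=\Phi\Phi^t$ with $\Phi$ of full column rank. Then case (a) applies, and $J_0(\sigma)$ is given by eqn (4). Hence $J_0(\sigma/(1+\epsilon'))\ge J(T_0)/(1+\epsilon')^2$.

The map $\bar T=(T+T_0)/2$ has monotone rank at most $2n$. Theorem 4 with $\epsilon'=\epsilon/6$ gives $J(\bar T)\ge J(T_0)-3\epsilon'\operatorname{tr}\Sigma$. On the other hand, the parallelogram law gives

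$$J(\bar T)=\tfrac12J(T)+\tfrac12J(T_0)-\tfrac14E|T(x)-T_0x|^2 .$$

Together these give eqn (12). Q.E.D.

Thus, on such patterns, a subcritical net with $J(T)\le J(T_0)$ has $E|T(x)-T_0x|^2\le2\epsilon\operatorname{tr}\Sigma$. If learning brings its error down to that of PCA, then the whole nonlinear net acts as the PCA filter to this accuracy, however many layers it has.

### 3.4. By-Products: Pattern Sets That Need Exponentially Many Units

The structure that the net misses can account for almost all of its error. Let $j(\sigma)$ be the least mean square error for estimating one random sign in Gaussian noise of variance $\sigma^2$. It is positive and continuous in $\sigma$.

**THEOREM 6.** *Fix $\sigma,\epsilon>0$. There is $c>0$ such that the following hold for all large $d$, where a net is called small if it is subcritical and has at most $\exp(cd/\log^3d)$ units.*

1. *There is a centered distribution on finitely many patterns, with $\Sigma=I$, for which the best estimator has error at most $\epsilon d$, while every small net has error at least $J(T_0)-\epsilon d$.*
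2. *There is a set of sign patterns whose uniform distribution agrees with independent signs to order $cd$. A one layer net with at most $2^d$ units recalls them with error tending to $0$, while every small net has error at least $(j(\sigma)-\epsilon)d$.*

*Proof.* The lower bounds follow from Theorems 5 and 4, once the order of agreement is $D=\lfloor c_1d\rfloor$ for some $c_1>0$.

For part 1, Tchakaloff's theorem gives a distribution on at most $\binom{d+D}{D}$ points with the standard Gaussian moments up to order $D$ (Bayer & Teichmann, 2006). Its entropy is at most $c_1d\log(e+e/c_1)$. The mutual information between $\xi$ and $x$ is half the integral of the least error over signal-to-noise ratios from $0$ to $\sigma^{-2}$ (Guo et al., 2005). Since the integrand is nonincreasing, the least error is at most $2\sigma^2$ times the entropy. This is below $\epsilon d$ for small $c_1$.

For part 2, take a uniformly random binary $k\times d$ matrix, where $k=\lfloor c_2d\rfloor$ and $c_2$ is small. A given nonempty sum of rows, modulo 2, has Hamming weight outside $[d/4,3d/4]$ with probability at most $2e^{-d/8}$. A given nonempty sum of columns vanishes with probability $2^{-k}$. So, for small $c_1$, there is a matrix with no such sum of rows, in which any $D$ columns are linearly independent.

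Write the vectors of its row space as sign patterns $\xi^1,\dots,\xi^{2^k}$. They satisfy case (b). They also sum to zero, and $|(\xi^a)^t\xi^{a'}|\le d/2$ for $a\ne a'$.

Use one tanh unit for each pattern, with $\beta=1$, weight vector $\xi^a/2$ and bias $-3d/8$. The output is $\sum_a\xi^a(1+z_a)/2$. Except with probability $2^{k+1}e^{-d/(128\sigma^2)}$, we have $|\sigma\zeta^t\xi^a|\le d/8$ for all $a$. In that event, $(1+z_a)/2$ is within $e^{-d/8}$ of $1$ for the presented pattern, and of $0$ for the others. The error vector never has length above $2^k\sqrt d$. So $J\to0$ when $c_2$ is small. Q.E.D.

We add two remarks.

1. Part 2 shows that Theorem 4 would be false with $o(\log r)$ in place of $\log r(\log\log r)^3$. For these patterns, no number of subcritical layers reduces the exponent of the size by more than a factor $O(\log^3d)$, compared with one unit per pattern.

2. Theorem 4 also covers other recall methods. Let $T(x)$ be the optimal $u$ when $\frac12|u-x|^2+c^tw$ is minimized over $(u,w)$ subject to $r$ fixed linear inequalities, assuming that the minimum exists. Choose Borel multipliers $\lambda_j(x)$ and slacks $\ell_j(x)$. The optimality conditions give
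$$\Delta x^t\Delta u=|\Delta u|^2-\sum_j\Delta\lambda_j\Delta\ell_j,$$
and complementarity makes each $-\Delta\lambda_j\Delta\ell_j$ nonnegative. So $T$ has monotone rank at most $d+r$. Thus eqn (9) applies to least squares denoising with any penalty given by a linear program of that size.

## 4. NETS WITH LOOP GAIN SLIGHTLY ABOVE ONE

### 4.1. Two Layers With a Unique Equilibrium

At any loop gain, a unique equilibrium minimizes eqn (2). Then $T$ is the gradient of the convex function $-\min_z\mathcal E$ of $x$. Feedforward approximators for such gradients are known (Chaudhari et al., 2024). We show that the symmetrical net itself approximates them efficiently in the polynomial case. The energy that we use is an exact penalty of the type studied by Di Pillo and Grippo (1979).

**THEOREM 7.** *Let $F$ be a polynomial of degree at most $p$ in $d$ variables, convex on $[-2,2]^d$, with coefficients bounded in absolute value by $A\ge1$. Let $0<\epsilon<1$. There is a two layer net with biases, activation $\tanh(\beta\,\cdot)$ and $G\le1+\epsilon$ such that, for each $x\in[-1,1]^d$, it has exactly one equilibrium and $|T(x)-\nabla F(x)|\le\epsilon$. Both $\beta$ and the number of units are at most $(2dA/\epsilon)^{C_p}$.*

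*Proof.* Call a quantity *moderate* if it has a bound of this form.

*Step 1: A target energy.* Put $c=\epsilon/(4\sqrt d)$ and $F_c(v)=F(v)+c|v|^2$. For $y=(u,v)\in\mathbb R^{2d}$, let

$$w=u-\nabla F_c(v),\qquad H(y)=u^tv-F_c(v)+|w|^2/(2c).$$

The matrix $P=\nabla^2F_c(v)-cI$ satisfies $P\succeq cI$ on $[-2,2]^d$, and

$$\nabla_uH=v+w/c,\qquad\nabla_vH=-Pw/c .$$

Let $R_k=1$ for the coordinates of $v$, and $R_k=1+\max_{[-2,2]^d}|\nabla F_c|$ for those of $u$. Put $Y=\{y:|y_k|\le2R_k\text{ for all }k\}$. Let $\pi_k$ be odd, equal to the identity on $[-R_k,R_k]$ and constant beyond $3R_k/2$, with $0\le\pi_k'\le1$ and a moderate second derivative. Write $\pi(y)=(\pi_k(y_k))_k$.

*Step 2: Monotone ridge functions.* By polarization, $\nabla H(y)=\sum_le_lf_l(e_l^ty)$, with moderately many unit vectors $e_l$ and polynomials $f_l$ of bounded degree and moderate coefficients. By adding zero terms, we may assume that the $e_l$ form $n_0$ orthonormal bases.

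For a moderate $\Lambda_0>0$, each $\Lambda_0\tau-f_l(\tau)$ increases on $|\tau|\le\max_Y|y|$. Extend it to a nondecreasing function $\varphi_l$ that has a moderately Lipschitz derivative and is constant at distance more than $1$ from this interval. Then $\sum_le_l\varphi_l(e_l^ty)$ has a moderate bound $C_0$ on all of $\mathbb R^{2d}$. Put $\Lambda_1=2C_0+4$, $\Lambda=n_0\Lambda_0+\Lambda_1$, and

$$\Psi(y)=\sum_le_l\varphi_l(e_l^ty)+\Lambda_1\pi(y).$$

Then

$$\Lambda y-\Psi(y)=\nabla H(y)+\Lambda_1(y-\pi(y))\ \text{ on }Y,\qquad|\Psi_k|+2\le2\Lambda R_k\ \text{ everywhere}. \tag{13}$$

Approximate each $\varphi_l$ and each $\Lambda_1\pi_k$ to within $2a$ by a staircase with jumps $2a$. Convolve it with the density $\frac\kappa2\operatorname{sech}^2(\kappa\tau)$, taking $a=\kappa^{-2}$ and $\beta=\kappa^3$. The result is a constant plus a sum of terms $a\tanh(\beta a(\tau-\tau_j))$. In the norm of $C^1(\mathbb R)$, the staircase causes an error of at most $2a+2a\kappa$, and the convolution causes a moderate multiple of $1/\kappa$.

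Thus, for any $\eta\in(0,1)$ with $1/\eta$ moderate, a moderate $\kappa$ gives a sum

$$\hat\Psi(y)=b_0+\sum_ja_j\tanh\big(\beta(a_j^ty+b_j)\big)$$

of moderately many terms that is within $\eta/2$ of $\Psi$ in $C^1(\mathbb R^{2d})$.

*Step 3: The net.* For positive integers $q,m$, put $\theta=(\beta\Lambda/m)^{1/2}$ and $M=(q+1)m$.

- The first layer has $2d$ groups of $M$ identical units. Those in group $k$ have bias $b_{0k}/(M\theta)$. For $k\le d$, they are joined to input $k$ with weight $1/(M\theta)$.
- The second layer has one unit with vector $a_j$ and bias $b_j$ for each term of $\hat\Psi$. For each $k$, it also has $qm$ units with zero bias, whose vector is $\theta/\beta$ times the $k$-th coordinate vector.
- A second layer unit with vector $a$ is joined to every unit of group $k$ with weight $a_k/(M\theta)$.

At an equilibrium, the units of group $k$ share one activity, which we write as $\theta y_k$. The vector $y$ determines the whole state, and the reconstruction is $u$. Eliminating the second layer leaves

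$$\frac\Lambda\theta\big[(q+1)\operatorname{artanh}(\theta y_k)-q\tanh(\theta y_k)\big]=\hat\Psi_k(y)+(x,0)_k . \tag{14}$$

The loop gain is $\beta$ times the norm of the weight matrix between the layers, so

$$G^2\le\frac{q+\beta\Lambda^{-1}\sum_j|a_j|^2}{q+1},$$

where the sum is over the terms of $\hat\Psi$. A moderate $q$ gives $G\le1+\epsilon$.

The left side of eqn (14) has absolute value at least $\Lambda|y_k|$. By eqn (13), every solution therefore lies in $Y$. On $Y$, and for small $\theta$, this left side differs from $\Lambda y_k$ in $C^1$ by a moderate multiple of $\theta^2$. So a moderate $m$ turns eqn (14) into

$$\nabla H(y)+\Lambda_1(y-\pi(y))+\varepsilon(y)=(x,0),\qquad\|\varepsilon\|_{C^1(Y)}\le\eta . \tag{15}$$

*Step 4: Uniqueness and accuracy.* The $u$ rows of eqn (15) read

$$w_k/c+\Lambda_1(u_k-\pi_k(u_k))=x_k-v_k-\varepsilon_k .$$

The right side is at most $4$ in absolute value. If $|u_k|>R_k$, the two terms on the left have the same sign and $|w_k|/c>4$, which is impossible. Hence $w/c=x-v-\varepsilon_u$, and the $v$ rows become

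$$P(v-x)+\Lambda_1(v-\pi(v))=-P\varepsilon_u-\varepsilon_v .$$

Since all $|x_k|\le1$, we have $(v-\pi(v))^t(v-x)\ge0$. Taking the scalar product with $v-x$ bounds $|v-x|$, and then $|w|$, by a moderate multiple of $\eta$. So every solution lies in a ball about $y^*=(\nabla F_c(x),x)$ whose radius is $\eta$ times a moderate factor independent of $\eta$.

The Hessian of $H$ at $y^*$ is the quadratic form

$$(\dot u,\dot v)\mapsto\dot v^tP\dot v+|\dot u-P\dot v|^2/c .$$

It is positive definite with a moderate inverse. The third derivatives of $H$ are moderate on $Y$, and $y-\pi(y)$ is monotone. Hence, for a sufficiently large moderate $1/\eta$, the left side of eqn (15) is strictly monotone on the ball. There is then at most one equilibrium, and Brouwer's theorem gives one. We also take the radius below $\epsilon/2$. Since $|\nabla F_c(x)-\nabla F(x)|\le\epsilon/2$, the error bound follows. Q.E.D.

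### 4.2. The Excess Loop Gain Cannot Be Removed

Let the inputs be $n\times n$ matrices, so that $d=n^2$, and let $X\cdot X'$ be their Euclidean scalar product. The map $X\mapsto XX^tX$ is the gradient of the convex quartic $\frac14\operatorname{tr}[(XX^t)^2]$. Theorem 7 approximates it with polynomially many units. The following argument, close to those of Fawzi (2021) and Song and Parrilo (2021) for the semidefinite cone, shows that $G>1$ is needed for this.

**THEOREM 8.** *For large $n$, a subcritical net with $|T(X)-XX^tX|\le1$ on $[-1,1]^{n\times n}$ has at least $\exp(n^{1/6}/8)$ units.*

*Proof.* Let $\omega$ be a matrix of independent random signs. Let $\omega'=ab^t$, where $a,b$ are independent vectors of random signs. Both $\omega$ and $\omega'$ are centered with identity covariance. Put

$$\tau=n^{-1/4},\qquad L=n^{1/6}/7,\qquad\mathcal K=1+4\tau\,\omega\cdot\omega' .$$

Let $A$ be an event for $\omega$ with probability $p>0$, and let $v=E[\omega\mid A]$. For every $A'$,

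$$E[\mathcal K1_A1_{A'}]\ge-p\,E\big(4\tau|v\cdot\omega'|-1\big)_+ .$$

If $p\le e^{-L}$, this is at least $-ne^{-L}$, because $E|v\cdot\omega'|\le|v|\le n$.

If $p>e^{-L}$, then $e^{|v|^2}\le E[e^{v\cdot\omega}\mid A]\le e^{|v|^2/2}/p$ gives $|v|\le\sqrt{2L}$. A polynomial $f$ of degree two in random signs satisfies $\|f\|_L\le(L-1)\|f\|_2$ for $L\ge2$ (Bonami, 1970). So the last expectation is at most $(4\tau L\sqrt{2L})^L\le e^{-L}$. Thus $\mathcal K$ is an $ne^{-L}$-coupling.

Apply Theorem 2 with $y=\omega$, $y'=\tau\omega'$ and $B=2n^3$. Here $K^*y'=4\tau^2y$ and $Ky=4y'$. Also,

$$E\operatorname{tr}[(yy^t)^2]=2n^3-n^2,\qquad\operatorname{tr}[(y'y'^t)^2]=n^3 .$$

The left side of eqn (5) is therefore

$$(1-4\tau^2)E[y\cdot T(y)]-3E[y'\cdot T(y')]\le2n^3-3(n^3-n)\le-n^3/2 .$$

With $r=2N$, we obtain $N\ge e^L/(128n^4)$. Q.E.D.

## 5. CONCLUSIONS

We have studied what the upper layers of the LMSER net can add to PCA in recall from Gaussian noise. When the loop gain is at most one, the answer is limited by the number of units, whatever the depth and the weights. If the patterns agree with a Gaussian or an independent component model to an order slightly above the logarithm of the size, the net does essentially no better than is possible under that model. In the Gaussian case, its best reconstruction is close to the PCA filter. With biases and slightly more loop gain, two layers approximate certain maps with exponentially fewer units, while keeping a unique equilibrium on the input cube.

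Three questions remain open here. We do not know whether the factor $(\log\log r)^3$ in Theorem 4 can be removed. The separation in Section 4 concerns approximation, and we have not shown that a net of polynomial size with $G>1$ and a unique equilibrium can violate eqn (9). Finally, Theorem 7 constructs its weights directly, and it does not say whether a local learning rule would find them.

## REFERENCES

Baldi, P., & Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, **2**, 53–58.

Bayer, C., & Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proceedings of the American Mathematical Society*, **134**, 3035–3040.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, **20**(2), 335–402.

Bourlard, H., & Kamp, Y. (1988). Auto-association by multilayer perceptrons and singular value decomposition. *Biological Cybernetics*, **59**, 291–294.

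Brown-Cohen, J., & Raghavendra, P. (2019). Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

Chaudhari, S., Pranav, S., & Moura, J. M. F. (2024). Gradient networks. arXiv:2404.07361.

Cohen, M. A., & Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics*, **13**, 815–826.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS 2017*, 73–84.

Di Pillo, G., & Grippo, L. (1979). A new class of augmented Lagrangians in nonlinear programming. *SIAM Journal on Control and Optimization*, **17**, 618–628.

Eskenazis, A., & Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, **178**, 235–287.

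*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* (2026). arXiv:2612.35578.

Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research*, **46**, 1479–1489.

Forti, M., & Tesi, A. (1995). New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Transactions on Circuits and Systems I*, **42**, 354–366.

Ghazi, B., & Lee, E. (2014). LP/SDP hierarchy lower bounds for decoding random LDPC codes. arXiv:1410.4241.

Guo, D., Shamai, S., & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, **51**, 1261–1282.

Hertrich, C., & Loho, G. (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences, USA*, **81**, 3088–3092.

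Karhunen, J., & Joutsensalo, J. (1994). Representation and separation of signals using nonlinear PCA type learning. *Neural Networks*, **7**, 113–127.

Kothari, P. K., & Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J. R., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*, 567–576.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, **29**, 341–346.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, **15**, 267–273.

Oja, E. (1997). The nonlinear PCA learning rule in independent component analysis. *Neurocomputing*, **17**, 25–45.

Refinetti, M., & Goldt, S. (2022). The dynamics of representation learning in shallow, non-linear autoencoders. *Proceedings of ICML 2022*. arXiv:2201.02115.

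Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, **64**(6), Article 41.

Shevchenko, A., Kögler, K., Hassani, H., & Mondelli, M. (2023). Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *Proceedings of ICML 2023*. arXiv:2212.13468.

Song, D., & Parrilo, P. A. (2021). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

Vincent, P., Larochelle, H., Bengio, Y., & Manzagol, P.-A. (2008). Extracting and composing robust features with denoising autoencoders. *Proceedings of ICML 2008*, 1096–1103.

Xu, L. (1993). Least mean square error reconstruction principle for self-organizing neural-nets. *Neural Networks*, **6**, 627–648.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**, 441–466.
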